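\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{min}}
\newcommand{\smax}{\sigma_{max}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of a corrected finite sample bound for linear least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of linear least squares often needs to know how many samples make every
coordinate of the estimate accurate to within $r$ with probability $1-\eps$.
The main theorem of Krikheli and Leshem (arXiv:1810.06380) gives an explicit
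answer for a bounded random design and sub-Gaussian noise. That theorem cannot
be proved as printed: for very small $\eps$ it fails already for the mean of
Gaussian samples. We prove a corrected theorem, valid for all $r$ and $\eps$,
with the announced order $r^{-2}\log(1/\eps)$ and the optimal leading constant.
It implies the printed statement, with its exact constants, whenever
$\eps\geq 3pe^{-25}$, where $p$ is the number of parameters. The number $25$
cannot be replaced by $40$. The proof has two steps. Given the design, the
probability of a large error is at most three times a trace exponential of the
Gram matrix. Each new sample shrinks the expectation of this trace by a fixed
factor. No matrix concentration inequality is quoted. The same argument covers
martingale difference noise.
\end{abstract}

\section{Introduction}
\subsection{Related Work}
In applications such as channel estimation the training sequence is short, and
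one badly estimated coefficient can cause an outage. This calls for tail bounds
on the $L_\infty$ error of least squares at a finite sample size. Such bounds
were stated by Krikheli and Leshem in \cite{KL} for independent sub-Gaussian
noise, and in \cite{KL,KLconf} for martingale difference noise. The argument for
the main theorem of \cite{KL} controls the smallest eigenvalue of the Gram matrix
by the matrix Bernstein inequality. It then squares each noise sum and treats the
diagonal and off-diagonal terms separately. All our references to \cite{KL} are
to the arXiv text of October 2018.

The prediction error under a random design was studied in
\cite{HKZ,Oliveira,Mourtada}. The closest of these works is that of Hsu, Kakade
and Zhang \cite{HKZ}. There, a matrix tail bound shows that the Gram matrix is
close to its mean outside an exceptional event, and the noise is handled
conditionally on the design. Applying this scheme to each coordinate is the
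simplest earlier route to an $L_\infty$ bound that we know of. Most of its work
lies inside the matrix tail bound. Bounds of that kind were derived from the
Golden--Thompson inequality \cite{Golden,Thompson} in \cite{AW}, from Lieb's
concavity theorem in \cite{Tropp}, and from exchangeable pairs in \cite{Mackey}.

\subsection{Contribution}
We give a short, self-contained proof of a corrected form of
\cite[Theorem III.1]{KL}. A counterexample shows that a correction is
unavoidable. We recover the printed statement in an explicit range of $\eps$, and
show that one more term in its sample size makes it true for all $\eps$.

The simplification is to bound the error probability directly by a trace
exponential (Lemma \ref{lem:noise}). This removes the tail bound for the smallest
eigenvalue, the choice of a tolerance for that eigenvalue, and the division of
$\eps$ among several events.

Three ingredients are borrowed. Following the expected trace exponential one
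summand at a time is the method of Ahlswede and Winter \cite{AW}. Lemma
\ref{lem:step} is a known consequence of the Golden--Thompson inequality; for a
rank one update we prove it by a scalar differential inequality. The Jensen step
in Lemma \ref{lem:noise} is the classical argument for Peierls' inequality
\cite{Carlen}. All three are worked out below.

\section{Problem formulation}
We observe
\begin{equation}\label{eq:model}
\bm{x}=\bm{A}\bm{\theta}_0+\bm{v}.
\end{equation}
Here $\bm{\theta}_0\in\R^p$ is unknown, $\bm{v}\in\R^N$ is noise, and
$\bm{A}\in\R^{N\times p}$ is an observed random matrix with rows
$\bm{a}_1^T,\dots,\bm{a}_N^T$. The least squares estimate is
$\hat{\bm{\theta}}_0^N=(\bm{A}^T\bm{A})^{-1}\bm{A}^T\bm{x}$. Given $r>0$ and
$0<\eps\leq1$, we ask how large $N$ must be for the outage event
\begin{equation}
\mathcal{O}_r\doteq
\left\{\norm{\hat{\bm{\theta}}_0^N-\bm{\theta}_0}_\infty>r\right\}
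\end{equation}
to have probability less than $\eps$. A singular $\bm{A}^T\bm{A}$ is counted as
an outage.

\begin{defin}\leavevmode
\begin{enumerate}
\item $\bm{S}_n\doteq\sum_{k=1}^n\bm{a}_k\bm{a}_k^T$. Thus $\bm{S}_0=\bm{0}$ and
$\bm{S}_N=\bm{A}^T\bm{A}$.
\item $L\doteq\log(3p/\eps)$.
\item A random variable $v$ is $R$ sub-Gaussian if $E(e^{sv})\leq e^{s^2R^2/2}$
for all real $s$.
\end{enumerate}
\end{defin}

\begin{remark}
If the $v_n$ are independent and $R$ sub-Gaussian, then for each fixed
$\bm{w}\neq\bm{0}$,
\begin{equation}\label{eq:mgf}
E\left(e^{s\bm{w}^T\bm{v}}\right)\leq e^{s^2R^2\norm{\bm{w}}_2^2/2}.
\end{equation}
Markov's inequality with $s=\pm r/(R^2\norm{\bm{w}}_2^2)$ gives the familiar
bound
\begin{equation}\label{eq:tail}
P\left(\abs{\bm{w}^T\bm{v}}>r\right)\leq
2\exp\left(-\frac{r^2}{2R^2\norm{\bm{w}}_2^2}\right).
\end{equation}
\end{remark}

\section{Main Result}
We first list the assumptions and state the theorem. A discussion, an outline and
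the proof follow. The section ends with the comparison to \cite{KL}.
\begin{enumerate}[label=\bfseries A\arabic*:]
\item $\abs{a_{ni}}\leq\alpha$ almost surely, for all $n$ and $i$.
\item $E(\bm{a}_n\bm{a}_n^T)=\bm{M}$ for all $n$; equivalently,
$E(\bm{A}^T\bm{A})=N\bm{M}$ for all $N$. The extreme eigenvalues of $\bm{M}$ are
$\smin>0$ and $\smax$.
\item The $v_n$ are independent, and $\bm{v}$ is independent of $\bm{A}$.
\item Each $v_n$ is $R$ sub-Gaussian, with $R>0$.
\item The rows of $\bm{A}$ are independent.
\end{enumerate}
Assumptions A1--A4 are those of \cite{KL}. Assumption A5 is not listed there, but
Appendix B of \cite{KL} relies on it when applying the matrix Bernstein
inequality. It cannot simply be dropped (Remark \ref{rem:rows}).

\begin{thm}[Main Theorem]\label{thm:main}
Under A1--A5, for all $N\geq1$ and $r>0$,
\begin{equation}\label{eq:main}
P(\mathcal{O}_r)\leq
3p\exp\left(-\frac{N\smin}{p\alpha^2+2R^2/r^2}\right).
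\end{equation}
In particular, $P(\mathcal{O}_r)<\eps$ for all $N>N_*(r,\eps)$, where
\begin{equation}\label{eq:Nstar}
N_*(r,\eps)\doteq\frac{1}{\smin}
\left(\frac{2R^2}{r^2}+p\alpha^2\right)\log\frac{3p}{\eps}.
\end{equation}
\end{thm}

\subsection{Discussion}
The first term of \eqref{eq:Nstar} pays for the noise, and the second for the
randomness of the design. The formula involves no optimization and does not
depend on $\smax$. Its noise term is proportional to $1/\smin$, whereas those of
\cite{KL} carry the factor $\alpha^2/\smin^2$. The latter is never smaller, since
\begin{equation}\label{eq:sigma}
\smin\leq M_{11}\leq\alpha^2 .
\end{equation}
Section \ref{sec:example} shows that the constant $2$ in \eqref{eq:Nstar} cannot
be lowered.

\subsection{Proof Outline}
Set
\begin{equation}\label{eq:tbc}
t\doteq\frac{r^2}{2R^2},\qquad b\doteq p\alpha^2,\qquad
c\doteq\frac{1}{b+1/t}.
\end{equation}
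For $p=1$, inequality \eqref{eq:tail} says that the outage probability given the
design is at most $2e^{-tS_N}$, and the expectation of $e^{-tS_N}$ factors over
the samples. For general $p$ we do the same with $\tr e^{-t\bm{S}_N}$. The first
lemma shows that this trace still controls the outage probability. The second
takes the place of the factorization.

\subsection{Proof of the main theorem}
The two lemmas are proved in Appendices A and B.

\begin{lemma}\label{lem:noise}
Under A3 and A4,
\begin{equation}
P(\mathcal{O}_r\mid\bm{A})\leq3\tr e^{-t\bm{S}_N}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:step}
If $\bm{X}\in\R^{p\times p}$ is symmetric and $\norm{\bm{a}}_2^2\leq b$, then
\begin{equation}
\tr e^{\bm{X}-t\bm{a}\bm{a}^T}\leq\tr e^{\bm{X}}-c\,\bm{a}^Te^{\bm{X}}\bm{a}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bm{X}=-t\bm{S}_{n-1}$. The matrix $e^{\bm{X}}$ is positive definite, and by
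A5 it is independent of $\bm{a}_n$. Hence A2 gives
\begin{equation*}
E\left(\bm{a}_n^Te^{\bm{X}}\bm{a}_n\right)
=E\tr\left(\bm{M}e^{\bm{X}}\right)\geq\smin E\tr e^{\bm{X}}.
\end{equation*}
By A1, $\norm{\bm{a}_n}_2^2\leq b$, so Lemma \ref{lem:step} yields
\begin{align*}
E\tr e^{-t\bm{S}_n}&\leq(1-c\smin)\,E\tr e^{-t\bm{S}_{n-1}}\\
&\leq e^{-c\smin}E\tr e^{-t\bm{S}_{n-1}}.
\end{align*}
The trace equals $p$ at $n=0$. Therefore
\begin{equation}\label{eq:trace}
E\tr e^{-t\bm{S}_N}\leq p\,e^{-cN\smin}.
\end{equation}
Taking expectations in Lemma \ref{lem:noise} now gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Our form of A2 is the one used in Appendix B of \cite{KL}. The theorem also holds
if $E(\bm{A}^T\bm{A})=N\bm{M}$ is known only for the given $N$. For this variant
alone we quote \cite[Lemma 3.4]{Tropp}: independent bounded random symmetric
matrices satisfy
$E\tr\exp(\sum_n\bm{X}_n)\leq\tr\exp(\sum_n\log Ee^{\bm{X}_n})$.
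For $\bm{X}_n=-t\bm{a}_n\bm{a}_n^T$ we have
$\log Ee^{\bm{X}_n}\preceq Ee^{\bm{X}_n}-\bm{I}\preceq-cE(\bm{a}_n\bm{a}_n^T)$,
and \eqref{eq:trace} follows by monotonicity of the trace exponential.
\end{remark}

\subsection{The sample size of Krikheli and Leshem}
Theorem III.1 of \cite{KL} asserts that $P(\mathcal{O}_r)<\eps$ for all
\begin{equation}\label{eq:NKL}
N>N_{KL}\doteq\max\{N_1,N_2,N_3,N_{rand}\},
\end{equation}
where
\begin{align*}
N_1&=\frac{4\alpha^2R^2}{\smin^2r^2},\\
N_2&=\inf_{0<s<\frac{1}{2\alpha^2R^2}}
\frac{8\beta(s)+2\smin r\sqrt{2sL}}{\smin^2r^2s},\\
N_3&=\inf_{0<s<\frac{1}{\alpha^2R^2}}
\sqrt{\frac{L}{\smin^2r^2s/8-\gamma(s)}},\\
N_{rand}&=\frac{4(6\smax+\smin)(p\alpha^2+\smax)}{3\smin^2}\,L,\\
\beta(s)&=\alpha^2R^2p+\frac{\alpha^4R^4s^2}{1-2R^2s},\\
\gamma(s)&=\frac{\alpha^4R^4s^2}{2}
+\frac{\alpha^8R^8s^4}{4(1-\alpha^4R^4s^2)}.
\end{align*}
The infimum in $N_3$ is over those $s$ for which the denominator is positive. The
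statement in \cite{KL} writes ``$\leq$'' in the formula for $N_3$; its equation
(54) defines $N_3$ by the equality above.

\begin{thm}\label{thm:printed}
Assume A1--A5.
\begin{enumerate}
\item If $L\leq25\alpha^4/\smin^2$, then $P(\mathcal{O}_r)<\eps$ for all $r>0$
and all $N>N_{KL}$. By \eqref{eq:sigma}, this covers every
$\eps\geq3pe^{-25}\approx4.2\cdot10^{-11}p$.
\item For every $\eps$, the same conclusion holds once
\begin{equation}
N_4\doteq\frac{9R^2L}{4\smin r^2}
\end{equation}
is included in the maximum \eqref{eq:NKL}.
\end{enumerate}
In both cases $N_1$ and $N_2$ may be omitted.
\end{thm}
\begin{proof}
This is a comparison of constants with \eqref{eq:Nstar}; see Appendix C.
\end{proof}

\section{Martingale difference noise sequences}
The independence of the $v_n$ entered only through \eqref{eq:mgf}. We may
therefore replace A3 and A4 by a weaker condition.
\begin{enumerate}[label=\bfseries A\arabic*:,start=6]
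\item The vector $\bm{v}$ is independent of $\bm{A}$. The sequence $v_n$ is
adapted to a filtration $F_n$, and $E(e^{sv_n}\mid F_{n-1})\leq e^{s^2R^2/2}$ for
all $n$ and $s$.
\end{enumerate}

\begin{thm}\label{thm:mds}
Under A1, A2, A5 and A6, the bound \eqref{eq:main} holds. In particular, with
$L'\doteq\log(2p/\eps)$, we have $P(\mathcal{O}_r)<\eps$ whenever
\begin{equation}\label{eq:mds}
N>\max\left\{\frac{8\alpha^2R^2L'}{\smin^2r^2},\ \frac{L'}{L}N_{rand}\right\}.
\end{equation}
\end{thm}
\begin{proof}
Conditioning on $F_{N-1},\dots,F_0$ in turn gives \eqref{eq:mgf}, so the proof of
\eqref{eq:main} is unchanged. Next, $L\leq2L'$, and $\smax\geq\smin$ implies
\begin{equation}\label{eq:rand}
\frac{p\alpha^2L}{\smin}\leq\frac{3}{28}N_{rand}.
\end{equation}
Together with \eqref{eq:sigma}, this shows that $N_*$ is at most
$\frac12+\frac3{14}<1$ times the maximum in \eqref{eq:mds}.
\end{proof}

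Condition \eqref{eq:mds} is exactly the sample size in \cite[Theorem IV.1]{KL}
and \cite[Theorem 3.1]{KLconf}. For independent rows, those two theorems thus
hold for all $r$ and $\eps$.

\section{A numerical counterexample}\label{sec:example}
We now show that the restriction on $L$ in Theorem \ref{thm:printed} is needed.
Take $p=1$, $a_{n1}=1$ for all $n$, and independent standard Gaussian noise. Then
A1--A5 hold with $\alpha=R=\smin=\smax=1$. The estimator is the sample mean, so
with $g$ standard Gaussian and $z=r\sqrt N$, the usual Mills ratio bound gives
\begin{equation}\label{eq:gauss}
P(\mathcal{O}_r)=P(\abs{g}>z)\geq
\sqrt{\frac2\pi}\,\frac{z}{1+z^2}\,e^{-z^2/2}.
\end{equation}
Let $r\leq1/4$. In $N_2$ choose $s=1/4$, so that $\beta(s)=9/8$. (The variant of
$\beta$ in equation (44) of \cite{KL} is smaller here.) In $N_3$ choose
$s=r^2/8$, so that the denominator is
\begin{equation*}
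\frac{s^2}{2}-\frac{s^4}{4(1-s^2)}>0.499\,s^2 .
\end{equation*}
We obtain
\begin{equation}\label{eq:values}
\begin{aligned}
N_1&=\frac4{r^2}, &\quad N_2&\leq\frac{36}{r^2}+\frac{4\sqrt{2L}}{r},\\
N_{rand}&=\frac{56L}{3}, & N_3&\leq\frac{8}{r^2}\sqrt{\frac{L}{0.499}} .
\end{aligned}
\end{equation}
Now set $r=1/4$ and $\eps=3e^{-40}$, so that $L=40$. Then $N_1=64$, $N_2<720$,
$N_3<1147$ and $N_{rand}<747$. Thus $N=1156=34^2$ satisfies \eqref{eq:NKL}. But
$z=8.5$, and \eqref{eq:gauss} gives
\begin{equation*}
P(\mathcal{O}_r)>1.8\cdot10^{-17}>1.3\cdot10^{-17}>\eps .
\end{equation*}
Hence Theorem III.1 of \cite{KL} is false as printed, and $25$ cannot be replaced
by $40$ in Theorem \ref{thm:printed}. For comparison, $N_*=1320$ in this example.

No constant multiple of $N_{KL}$ repairs the statement. Since
$\log P(\abs{g}>z)\sim-z^2/2$, the example requires $Nr^2\geq(2-o(1))L$ as
$L\to\infty$, uniformly in $r$. By \eqref{eq:values}, however,
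$\limsup_{r\to0}r^2N_{KL}=O(\sqrt L)$. The same requirement shows that the
constant $2$ in \eqref{eq:Nstar} is optimal. The square root originates in
equation (48) of \cite{KL}, which factors an expectation as though the products
$v_nv_l$ were independent.

\begin{remark}\label{rem:rows}
To see that A1--A4 alone do not suffice, keep the Gaussian noise and let
$a_{n1}=\xi$ for all $n$, where $\xi$ equals $1$ or $\delta$ with equal
probability. As $\delta\to0$ we have $\smin\to1/2$, so $N_{KL}$ and $N_*$ stay
bounded. Yet for each fixed $N$ and $r$, the outage probability given
$\xi=\delta$ tends to $1$.
\end{remark}

\section{Concluding remarks}
One quantity, $\tr\exp(-r^2\bm{A}^T\bm{A}/(2R^2))$, accounts for both the noise
and the random design in the $L_\infty$ error of least squares. Following it
sample by sample gives the bound \eqref{eq:Nstar} by elementary means. This bound
yields the main theorem of \cite{KL} except at very small outage probabilities,
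where that theorem can fail, and it supplies the missing term there. We have not
tried to optimize the prefactor $3$ or the coefficient of $p\alpha^2$. Designs
that depend on past noise, as in autoregression, are not covered, because Lemma
\ref{lem:noise} conditions on all of $\bm{A}$.

\section{Appendix A}
\begin{proof}[Proof of Lemma \ref{lem:noise}]
Fix $\bm{A}$. If $t\bm{S}_N$ has an eigenvalue at most $1$, then
$3\tr e^{-t\bm{S}_N}\geq3/e>1$ and there is nothing to prove. Otherwise
$\bm{K}\doteq(t\bm{S}_N)^{-1}$ has eigenvalues $y_1,\dots,y_p\in(0,1)$.

The $i$-th coordinate of the error is $\bm{w}^T\bm{v}$, where $\bm{w}$ is the
$i$-th column of $\bm{A}\bm{S}_N^{-1}$. Since
$\norm{\bm{w}}_2^2=(\bm{S}_N^{-1})_{ii}=tK_{ii}$, inequality \eqref{eq:tail} and
the union bound give
\begin{equation*}
P(\mathcal{O}_r\mid\bm{A})\leq\sum_{i=1}^p2e^{-1/K_{ii}} .
\end{equation*}
On $(0,1)$ the function $\varphi(y)\doteq(2+y^2)e^{-1/y}$ lies between
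$2e^{-1/y}$ and $3e^{-1/y}$. It is convex, because
\begin{align*}
y^4e^{1/y}\varphi''(y)&=2y^4+2y^3+y^2-4y+2\\
&=2y^4+(2y-1)^2+(y-1)^2(2y+1).
\end{align*}
Diagonalizing $\bm{K}$ by an orthogonal matrix $\bm{U}$ gives
$K_{ii}=\sum_jU_{ij}^2y_j$. The numbers $U_{ij}^2$ sum to $1$ along each row and
each column. By Jensen's inequality,
\begin{align*}
\sum_i2e^{-1/K_{ii}}&\leq\sum_i\varphi(K_{ii})\leq\sum_j\varphi(y_j)\\
&\leq3\sum_je^{-1/y_j}=3\tr e^{-t\bm{S}_N}.\qedhere
\end{align*}
\end{proof}

\section{Appendix B}
We use Duhamel's formula for the derivative of the exponential. If
$\bm{Y}=\bm{X}+s\bm{H}$, then
\begin{equation}\label{eq:duhamel}
\frac{d}{ds}e^{\bm{Y}}=\int_0^1e^{u\bm{Y}}\bm{H}e^{(1-u)\bm{Y}}\,du .
\end{equation}
Indeed, both sides expand to $\sum_{j,k\geq0}\bm{Y}^j\bm{H}\bm{Y}^k/(j+k+1)!$.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $\bm{Y}=\bm{X}-s\bm{a}\bm{a}^T$ and $h(s)=\bm{a}^Te^{\bm{Y}}\bm{a}$. By
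\eqref{eq:duhamel}, $\frac{d}{ds}\tr e^{\bm{Y}}=-h(s)$ and
\begin{equation*}
h'(s)=-\int_0^1\left(\bm{a}^Te^{u\bm{Y}}\bm{a}\right)
\left(\bm{a}^Te^{(1-u)\bm{Y}}\bm{a}\right)du .
\end{equation*}
Let $\mu_j$ be the eigenvalues of $\bm{Y}$, and let $q_j$ be the coordinates of
$\bm{a}$ in a corresponding orthonormal eigenbasis. Since $\sum_jq_j^2\leq b$,
H\"older's inequality gives, for $0<u<1$,
\begin{equation*}
0\leq\bm{a}^Te^{u\bm{Y}}\bm{a}=\sum_jq_j^2e^{u\mu_j}\leq b^{1-u}h(s)^u .
\end{equation*}
Using this at $u$ and at $1-u$ shows that $h'\geq-bh$. Hence
$h(s)\geq e^{-bs}h(0)$ for $s\geq0$, and
\begin{equation*}
\tr e^{\bm{X}}-\tr e^{\bm{X}-t\bm{a}\bm{a}^T}
=\int_0^th(s)\,ds\geq\frac{1-e^{-bt}}{b}\,h(0).
\end{equation*}
Finally, $(1-e^{-bt})/b\geq c$, because $e^{-bt}\leq1/(1+bt)$.
\end{proof}

\section{Appendix C}
\begin{proof}[Proof of Theorem \ref{thm:printed}]
By \eqref{eq:Nstar} and \eqref{eq:rand},
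\begin{equation*}
N_*\leq\tfrac89N_4+\tfrac3{28}N_{rand}<\max\{N_4,N_{rand}\}.
\end{equation*}
So the second claim follows from Theorem \ref{thm:main}. For the first claim it
is enough to check that $N_4\leq N_3$. For each admissible $s$,
\begin{equation*}
\frac{\smin^2r^2s}{8}-\gamma(s)\leq
\frac{\smin^2r^2s}{8}-\frac{\alpha^4R^4s^2}{2}
\leq\frac{\smin^4r^4}{128\,\alpha^4R^4}.
\end{equation*}
Since $\sqrt{128}>45/4$ and $\sqrt L\leq5\alpha^2/\smin$, we conclude that
\begin{equation*}
N_3\geq\frac{45}{4}\,\frac{\alpha^2R^2\sqrt L}{\smin^2r^2}
\geq\frac{9R^2L}{4\smin r^2}=N_4 .\qedhere
\end{equation*}
\end{proof}

\end{document}
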